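# Feature learning under anisotropy: An entrywise proof of the scaling law for quadratic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdogdu, Tong, Vural and Yu recently derived the scaling law of online stochastic gradient descent (SGD) for two-layer quadratic networks on anisotropic Gaussian data. Their proof compares the student with a diagonal logistic flow in operator norm, which requires a block decomposition, a Schur multiplier estimate and matrix concentration. We give a short proof that makes the comparison entry by entry. Each entry of the relative error satisfies a damped scalar recursion, and one scalar tail bound and one induction control all of them. The argument covers the original hyperparameters and includes the dynamics of the bias. It also needs less width, reaches a longer horizon, and determines the excess risk up to a factor $1+o_d(1)$.

## 1 Introduction

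Scaling laws describe how the loss of a trained model decreases with data, time and width [KMH+20]. Quadratic networks are among the few models that learn features and for which such laws can be proved. The isotropic case was analyzed in [BEVW25]. Erdogdu, Tong, Vural and Yu [ETVY] then considered the anisotropic model

$$y=\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-\langle\theta_j,\Sigma\theta_j\rangle\big)+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\tag{1.1}$$

where $\lambda_j\asymp j^{-\alpha}$ and $\theta_j$ is an eigenvector of $\Sigma$ with eigenvalue $\sigma_j\asymp j^{-\beta}$. Their main theorem (Theorem 1, formalized as Theorem 4) shows that the excess risk of online SGD decays with exponent $\frac{2(\alpha+\beta)-1}{\alpha+2\beta}$. With a suitable initialization, the number of samples is nearly linear in $r_{\rm eff}(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|_2$.

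The exponent comes from a family of uncoupled scalar equations, yet the proof that SGD follows these equations is a long matrix argument. This raises a question:

**Q:** *Can the anisotropic scaling law be proved with scalar estimates alone?*

### 1.1 Our Contributions

1. We prove the main theorem of [ETVY] by bounding the largest entry of the relative error. Table 1 lists the steps that this removes. The only outside inputs are standard Gaussian moment facts.
2. We treat the bias in full. The reduction to centered predictions is only sketched in [ETVY, Remark 4].
3. We obtain a somewhat stronger statement. The additive $o_d(1)$ error becomes a relative error, the required width drops from $\log^{18}d$ to $\log^{13}d$, and the trajectory is tracked up to time $\log^3d$ rather than $\log^2 d$.

| Task | In [ETVY] | Here |
|---|---|---|
| Trailing coordinates | Second block and dyadic spectral decomposition (Props. 3, 6, 11) | No separate treatment |
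| Linearized dynamics | Schur multiplier bounds (Prop. 12, Lemma 8) | Products of numbers in $[0,1]$ |
| Discretization | Tailored discrete flow and higher-order expansion (Props. 7, 15) | First-order expansion |
| SGD noise | Matrix martingale bounds for each block (Props. 16–19) | One scalar tail bound |
| Initialization | Gaussian comparison inequalities (Lemmas 6, 7) | The same tail bound |
| Bias | Change of variables, details omitted | Summation by parts |

Table 1: The ingredients of the two proofs.

### 1.2 Additional related works

**Logistic modes and scaling laws.** Uncoupled logistic dynamics for factorized models go back to work on linear networks [SMG14, GBL19]. That a sum of sharp learning curves can produce a power law is the theme of [MLGT23], and it is developed for shallow and quadratic networks in [RNWL25, BEVW25, ZXPC26]. Gradient flow for one quadratic neuron with power-law covariance is studied in [BLMI25].

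**Proof techniques.** Splitting online SGD into a drift and a martingale is standard [BAGJ21]. Individual matrix coefficients are tracked in [MGF22] for gradient descent on isotropic matrix factorization. Our tail bound is the classical Bernstein–Freedman argument [Fre75] with a truncation.

**Comparison with [ETVY].** We take from that paper the diagonal reference flow and the normalization of the error by it. The continuous-time error equation (4.1) is the full-matrix form of their Corollary 2, and they also observe that its linear part acts entrywise. What we add is the use of the maximum norm on all $d$ coordinates, the matching of each entry's noise variance with its damping, and the treatment of the bias.

## 2 Background and Problem Setting

**Notation.** We write $\|X\|_{\max}=\max_{i,j}|X_{ij}|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $\beta$, the constants in our assumptions, the sub-Gaussian norm of $\varepsilon$, and the exponent $K$ in the failure probability. The notation $\tilde O(\cdot)$ also hides powers of $\log d$. We write $f\ll g$ or $f=o(g)$ if $|f|/g$ is bounded by a deterministic sequence that vanishes as $d\to\infty$, uniformly over indices and times. The dimension $d$ is always sufficiently large.

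### 2.1 Student-teacher Setting

**Teacher Network.** Labels follow (1.1), where $\varepsilon$ is centered, sub-Gaussian and independent of $x$.

**Assumption 1 (Aligned power laws).** *The vectors $\theta_j$ are orthonormal and $\Sigma\theta_j=\sigma_j\theta_j$. The eigenvalues of $\Sigma$ satisfy $\sigma_i\asymp i^{-\beta}$ for $i\le d$, and $\lambda_i\asymp i^{-\alpha}$ for $i\le r$. Here $\alpha,\beta\ge0$ and $\alpha+\beta>1/2$.*

By rotation invariance we take $\Sigma$ diagonal and $\theta_j$ equal to the $j$-th coordinate vector. Set $\lambda_i=0$ for $i>r$, and define

$$\mu_i=\lambda_i\sigma_i,\qquad T=\operatorname{diag}(\mu_i),\qquad \kappa=\alpha+2\beta,\qquad \nu=2(\alpha+\beta)-1.$$

Then $\|T\|_F\asymp1$, $0<\nu<2\kappa$ and $2\kappa>1+2\beta$.

**Student Network.** The student is $\hat y=\frac1{r_s}\|W^\top x\|_2^2-b$, with $W\in\mathbb R^{d\times r_s}$. Put

$$M=\tfrac1{r_s}\Sigma^{1/2}WW^\top\Sigma^{1/2},\qquad q=b-\operatorname{tr}M.$$

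The excess risk is

$$\tfrac12\mathbb E(y-\hat y)^2-\tfrac12\mathbb E\varepsilon^2=\|T-M\|_F^2+\tfrac12q^2.\tag{2.1}$$

**Training.** The entries of $W_0$ are i.i.d. $\mathcal N(0,1/\rho)$, and either $b_0=0$ or $b_0\sim\mathcal N(0,1)$. Let $\Delta_{t+1}$ be the residual $y-\hat y$ of $(W_t,b_t)$ on a fresh sample $(x_{t+1},y_{t+1})$. The updates are

$$W_{t+1}=W_t+\frac\eta2\,\Delta_{t+1}\,x_{t+1}x_{t+1}^\top W_t,\qquad b_{t+1}=b_t-\frac\eta\delta\,\Delta_{t+1}.\tag{SGD}$$

This is the two-time-scale SGD of [ETVY], with step sizes normalized as in their Appendix D. Outputs there are divided by $\sqrt2$, and their $\epsilon$ is $\delta/4$. We write $\mathcal E(t)$ for the excess risk at step $t$.

**Assumption 2 (Hyperparameters).** *With $J=1+\sum_{i\le\log^4d}(\sigma_i+\mu_i)$,*

$$r\ge r_s\ge\log^{13}d,\qquad \rho\gg\operatorname{tr}(\Sigma)\log^5d,\qquad d^{-3}\le\eta\lesssim\frac1{J\rho\log^9d}.$$

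*The bias time scale $\delta$ and the horizon $H$ satisfy one of*

$$\text{(a)}\ \ \delta\asymp\frac1{J\log^6d},\ \ H=\log^3d;\qquad\qquad\text{(b)}\ \ \delta\asymp\frac1{\log^6d},\ \ H=\log^2d.$$

Case (a) contains the hypotheses of [ETVY, Theorem 4]. Case (b) has the bias time scale and horizon of their Theorem 1.

## 3 Main Result: The risk of online SGD

### 3.1 Warm-up: The diagonal dynamics

For a centered student with diagonal $M$, the population dynamics reduce to $d$ logistic equations. Started from $\mathbb EM_0$, they read

$$\dot\ell_i=2\sigma_i\ell_i(\mu_i-\ell_i),\qquad\ell_i(0)=\sigma_i/\rho.\tag{3.1}$$

Their excess risk is $F(\tau)=\sum_{i\le d}(\mu_i-\ell_i(\tau))^2$. Coordinate $i$ is learned at a time of order $i^\kappa\log\rho$, which gives the following law.

**Proposition 1.** *Under Assumptions 1 and 2, $F(\tau)\asymp(1+\tau/\log\rho)^{-\nu/\kappa}$ uniformly for $0\le\tau\le H$.*

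### 3.2 Discrete dynamics and sample complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $K>0$. With probability at least $1-d^{-K}$, for all $t$ such that $1/\log d\le\eta t\le H$,*

$$\mathcal E(t)=(1+o(1))\,F(\eta t)\asymp\Big(1+\frac{\eta t}{\log\rho}\Big)^{-\frac{2(\alpha+\beta)-1}{\alpha+2\beta}}+r_s^{-2(\alpha+\beta)+1}.$$

*In particular, almost surely this holds for all sufficiently large $d$.*

**Corollary 1.** *In case (a), take $\eta\asymp1/(J\rho\log^9d)$. With the same probability, for $1\le\tau\le H/\log\rho$, the excess risk after $\lfloor\tau\log(\rho)/\eta\rfloor=\tau\,\tilde O(\rho)$ samples is of order $\tau^{-\nu/\kappa}+r_s^{-\nu}$. This is $\tau\,\tilde O(d)$ samples when $\rho\asymp d$, and $\tau\,\tilde O(r_{\rm eff}(\Sigma))$ samples when $\rho=r_{\rm eff}(\Sigma)\operatorname{polylog}d$.*

**Remark 1.** Two points clarify the relation to the original statement.

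- *The unit of time.* Theorem 1 of [ETVY] suppresses the logarithmic unit of time. Their Theorem 4 evaluates the risk at step $t\log d$, for $\eta t\le\log^2d$, and gives $\Theta((\eta t)^{-\nu/\kappa}+r_s^{-\nu})+o(1)$. This is meaningful for $\eta t\gtrsim1$. Case (a) yields exactly this estimate, without the $o(1)$, whenever $\log\rho\asymp\log d$. That includes every $\beta<1$ and the standard initialization. If $\log\rho\ll\log d$, their upper bound still follows, but the lower bound needs $\log\rho$ in place of $\log d$. Indeed, Theorem 1 shows that the excess risk at step $\log(d)/\eta$ then tends to zero.
- *The width term.* At the widths and horizons considered here and in [ETVY], the term $r_s^{-\nu}$ is dominated by the optimization term.

## 4 Overview of Proof Techniques

Let $L=\operatorname{diag}(\ell_i)$, and consider the relative error $X=L^{-1/2}ML^{-1/2}-I$. When $r_s<d$, the matrix $M$ is singular and $\|X\|_2\ge1$. An operator-norm argument must therefore restrict to a leading block and handle the rest separately. In contrast, every *entry* of $X$ starts at size $O(\sqrt{\log d/r_s})$.

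**Entrywise stability.** Along the centered population flow,

$$\dot X_{ij}=-(\sigma_i\ell_j+\sigma_j\ell_i)X_{ij}-(\sigma_i+\sigma_j)\sum_k\ell_kX_{ik}X_{kj}.\tag{4.1}$$

The first term can only shrink an entry. The second is $O(S\|X\|_{\max}^2)$, where $S$ bounds $\operatorname{tr}L$ and is polylogarithmic in $d$. An error much smaller than $1/(HS)$ thus stays that small until time $H$.

**Extension to online SGD.** Up to negligible terms, the variance that SGD adds to $X_{ij}$ per unit time is $O(\eta\rho)$ times $\sigma_i\ell_j+\sigma_j\ell_i$. This is the damping rate in (4.1). The accumulated variance is therefore $O(\eta\rho)$ for every entry, with no factor of $H$.

**The bias.** To leading order, the mismatch $q_t$ adds $\eta\sigma_iq_t$ to $X_{ii}$ at each step. Up to a martingale difference, this equals $-\sigma_i\delta(b_{t+1}-b_t)$, which telescopes.

## 5 Conclusion

The anisotropic scaling law follows from a scalar stability estimate applied to each entry of the relative error. The dimension enters only through traces and a union bound.

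**Limitations and future work.** The proof uses spectral alignment to obtain a diagonal reference flow. It does not reach narrow students, for which the width term dominates. It bypasses the intermediate operator-norm estimates of [ETVY] and does not recover them. Their separate results on gradient flow and the lazy regime are not treated here.

## A Preliminaries for Proofs

Assumptions 1 and 2 are in force throughout. Since $\operatorname{tr}\Sigma\gtrsim1$, they give $\rho\gg\log^5d\ge H$ and $\eta\ll\log^{-14}d$. Define

$$N=\lfloor H/\eta\rfloor,\qquad\gamma=\eta/\delta,\qquad S=\max\Big\{1,\ \max_{\tau\le H}\sum_i\ell_i(\tau)\Big\},$$

$$L_t=\operatorname{diag}(\ell_i(\eta t)),\qquad R_t=L_t^{-1/2}M_tL_t^{-1/2},\qquad X_t=R_t-I.$$

The entries of $M_t-L_t$ are $\sqrt{\ell_i\ell_j}\,X_{t,ij}$, so

$$\|M_t-L_t\|_F\le S\|X_t\|_{\max},\qquad|\operatorname{tr}(M_t-L_t)|\le S\|X_t\|_{\max}.\tag{A.1}$$

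We write $\mathbb E_t$ for expectation given the history up to step $t$. For a scalar random variable, $\|\cdot\|_p$ is the corresponding conditional $L^p$ norm, with $p\ge2$.

We use two standard facts about $z\sim\mathcal N(0,I)$.

- By Isserlis' formula, $\mathbb E[\langle A,zz^\top-I\rangle zz^\top]=2A$ for symmetric $A$. In particular, $\mathbb E\langle A,zz^\top-I\rangle^2=2\|A\|_F^2$.
- By hypercontractivity [Jan97, Chapter 5], a polynomial $f$ of degree $k$ satisfies $\|f(z)\|_p\le p^{k/2}\|f(z)\|_2$.

## B Proofs for Main Results

Proposition 1 is proved in Section C, and the following estimate in Section D.

**Proposition 2 (Tracking).** *With probability at least $1-d^{-K}$, for all $0\le t\le N$,*

$$\|X_t\|_{\max}\ll\frac1{HS},\qquad|q_t|\le e^{-\eta t/\delta}\log d+o(1/H).$$

*Proof of Theorem 1.* By Proposition 2 and (A.1), both $\|M_t-L_t\|_F$ and $|q_t|$ are $o(1/H)$ when $1/\log d\le\eta t\le H$. By Proposition 1 and $\nu<2\kappa$, we have $\|T-L_t\|_F=F(\eta t)^{1/2}\gtrsim1/H$. The triangle inequality in (2.1) gives $\mathcal E(t)=(1+o(1))F(\eta t)$.

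Since $r_s\ge H^2\ge H^{1/\kappa}$, we also have $r_s^{-\nu}\le H^{-\nu/\kappa}\lesssim F(\eta t)$. Adding the width term therefore does not change the order. The almost sure statement follows from Borel–Cantelli with $K=2$. □

Corollary 1 follows by substitution, using $J\lesssim\log^4d$.

## C Continuous-time analysis

A solution of (3.1) is positive and moves monotonically from $\sigma_i/\rho$ toward $\mu_i$. Differentiating $\log\ell_i$ and $\mu_i/\ell_i$ gives

$$\ell_i(\tau)\le\frac{\sigma_i}\rho e^{2\sigma_i\mu_i\tau},\qquad\frac{\mu_i}{\ell_i(\tau)}-1=(\rho\lambda_i-1)e^{-2\sigma_i\mu_i\tau}.\tag{C.1}$$

Note that $\sigma_i\mu_i\asymp i^{-\kappa}$ and $\mu_i^2\asymp i^{-\nu-1}$ for $i\le r$.

**Lemma 1.** *On $[0,H]$ we have $\ell_i\ge\sigma_i/(2\rho)$ and $\sum_i\ell_i^2\lesssim1$. Moreover, $S\ll\min\{H,\sqrt J\log d\}$.*

*Proof.* If $\ell_i$ decreases, then $\frac{d}{d\tau}\log\ell_i\ge-2\sigma_i^2/\rho$. Since $H\ll\rho$, the first claim follows. The second follows from $\ell_i\le\mu_i+\sigma_i/\rho$.

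For $i>H^{1/\kappa}$, (C.1) gives $\ell_i\lesssim\sigma_i/\rho$. By Cauchy–Schwarz,

$$S\lesssim1+\frac{\operatorname{tr}\Sigma}\rho+\sum_{i\le H^{1/\kappa}}\mu_i\lesssim H^{1/(2\kappa)}\ll H^{1/(1+2\beta)}\le\min\{H,\ \log^{3/(1+2\beta)}d\}.$$

If $\beta\ge1$, the last exponent is at most $1$. If $\beta<1$, it is at most $3-2\beta$, while $J\gtrsim\log^{4(1-\beta)}d$ gives $\sqrt J\log d\gtrsim\log^{3-2\beta}d$. □

*Proof of Proposition 1.* Let $n=(1+\tau/\log\rho)^{1/\kappa}$, so that $n^\kappa\le H$ and $n\ll r$. We must show that $F(\tau)\asymp n^{-\nu}$.

*Upper bound.* For a small constant $c>0$, every index $i\le cn$ satisfies $\sigma_i\mu_i\tau\ge\log\rho$. Here we use that, if such an index exists, then $n\ge1/c$ and hence $\tau\ge\frac12n^\kappa\log\rho$. For these indices (C.1) gives $|\mu_i-\ell_i|\lesssim\ell_i/\rho$. For the others, $|\mu_i-\ell_i|\le\mu_i+\sigma_i/\rho$. Thus

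$$F(\tau)\lesssim\rho^{-2}+n^{-\nu}+(\operatorname{tr}\Sigma/\rho)^2\lesssim n^{-\nu},$$

because $n^{-\nu}\ge H^{-2}\ge\log^{-6}d$.

*Lower bound.* For a large constant $C$, every $i\in[Cn,2Cn]$ satisfies $2\sigma_i\mu_i\tau\le\frac15\log\rho$ and $1/\lambda_i\lesssim i^\kappa\lesssim H$. By (C.1), $\ell_i/\mu_i\lesssim H\rho^{-4/5}\ll1$. These indices contribute at least a constant multiple of $n^{-\nu}$ to $F(\tau)$. □

## D SGD Analysis

### D.1 Choosing the tolerance

**Lemma 2.** *We have $\gamma\ll1$, and there is a deterministic $\zeta=\zeta_d$ such that*

$$\sqrt{\frac{\log d}{r_s}}+\sqrt{\eta\rho\log d}+\delta(S+\log d)+\frac{\sqrt{\gamma\log d}+\gamma\log^5d}{S}\ \ll\ \zeta\ \ll\ \frac1{HS}.\tag{D.1}$$

*Proof.* It suffices to show that each of the four terms on the left is $o(1/(HS))$. We use Lemma 1.

1. The first term is at most $\log^{-6}d$, and $HS\ll\log^6d$.
2. The second is $O(J^{-1/2}\log^{-4}d)$, and $HS\ll\sqrt J\log^4d$.
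3. In case (a), $HS\delta(S+\log d)\lesssim H\delta J\log^2d\ll1$. In case (b), the same quantity is $o(H^3\delta)=o(1)$.
4. In both cases $\gamma\lesssim1/(\rho\log^3d)\ll\log^{-8}d$. The last numerator is therefore $o(\log^{-3}d)$, which is $o(1/H)$. □

Call step $t$ *good* if

$$\|X_t\|_{\max}\le\zeta\qquad\text{and}\qquad|q_t|\le\bar q_t:=(1-\gamma)^t\log d+3S\zeta.$$

Proposition 2 follows once we show that all steps $t\le N$ are good with probability at least $1-d^{-K}$. Summing geometric series gives

$$\bar q_t\lesssim\log d,\qquad\eta\sum_{t<N}(\bar q_t+\bar q_t^2)\lesssim\delta\log^2d+HS\zeta\ll1.\tag{D.2}$$

Write $x_{t+1}=\Sigma^{1/2}z$. The centered residual is

$$\tilde\Delta_{t+1}:=\Delta_{t+1}-q_t=\langle T-M_t,zz^\top-I\rangle+\varepsilon_{t+1}.$$

At a good step, (A.1) and Lemma 1 give $\|T-M_t\|_F\lesssim1$ and $\operatorname{tr}M_t\le2S$. Hence

$$\|\tilde\Delta_{t+1}\|_p\lesssim p,\qquad\|\Delta_{t+1}\|_p\lesssim p(1+\bar q_t),\qquad\|z^\top M_tz\|_p\lesssim pS.\tag{D.3}$$

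### D.2 One step of one entry

**Lemma 3.** *Fix $i,j$ and let $a_t=\sigma_i\ell_j(\eta t)+\sigma_j\ell_i(\eta t)$. If step $t<N$ is good, then*

$$X_{t+1,ij}=(1-\eta a_t)X_{t,ij}-\mathbf 1_{i=j}\,\sigma_i\delta\,(b_{t+1}-b_t)+\eta D_t+\xi_{t+1},\tag{D.4}$$

*where $\mathbb E_t\xi_{t+1}=0$ and*

$$|D_t|\lesssim\zeta\bar q_t+S\zeta^2(1+\bar q_t)^2,\qquad\|\xi_{t+1}\|_p\lesssim p^4\eta(1+\bar q_t)\sqrt{\rho\,(a_t+1/H)}.$$

*Proof.* We drop time indices and mark step $t+1$ with a plus sign. By (SGD),

$$M^+=\big(I+\tfrac\eta2\Delta\,\Sigma zz^\top\big)\,M\,\big(I+\tfrac\eta2\Delta\,zz^\top\Sigma\big).$$

Therefore

$$R^+_{ij}=\omega\big(R_{ij}+\eta(G_{ij}+G_{ji})+\eta^2Q\big),\tag{D.5}$$

where

$$\omega=\sqrt{\frac{\ell_i\ell_j}{\ell_i^+\ell_j^+}},\qquad G_{ij}=\frac{\sigma_i\,\Delta\,z_i(Mz)_j}{2\sqrt{\ell_i\ell_j}},\qquad Q=\frac{\sigma_i\sigma_j\,\Delta^2z_iz_j\,z^\top Mz}{4\sqrt{\ell_i\ell_j}}.$$

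Let $g_i=\sigma_i(\mu_i-\ell_i)=\frac12\frac d{d\tau}\log\ell_i$. Both $g_i$ and $\dot g_i$ are $O(1)$, so $\omega=1-\eta(g_i+g_j)+O(\eta^2)$.

*Moments.* The variable $(Mz)_j/\sqrt{\ell_j}$ is Gaussian with variance

$$\sum_k\ell_kR_{kj}^2\le4\ell_j+S\zeta^2\le4\ell_j+1/H.$$

Lemma 1 gives $\sigma_i^2/\ell_i\le2\rho\sigma_i$. Hölder's inequality and (D.3) then yield

$$\|G_{ij}\|_p+\|G_{ji}\|_p\lesssim p^2(1+\bar q)\sqrt{\rho\,(a+1/H)},\qquad\|Q\|_p\lesssim p^4(1+\bar q)^2\rho S.\tag{D.6}$$

*Drift.* Isserlis' formula gives $\frac12\mathbb E_t[\Delta zz^\top]=T-M+\frac q2I$. Substituting $M=L+L^{1/2}XL^{1/2}$, we find

$$L^{-1/2}\big(T-M+\tfrac q2I\big)ML^{-1/2}=\big(T-L+\tfrac q2I\big)R-XL-XLX.$$

The $(i,j)$ entry of this matrix is $\mathbb E_tG_{ij}/\sigma_i$. Hence

$$\mathbb E_t[G_{ij}+G_{ji}]=(g_i+g_j)R_{ij}-aX_{ij}+(\sigma_i+\sigma_j)\big(\tfrac q2R_{ij}-(XLX)_{ij}\big).$$

Here $|(XLX)_{ij}|\le S\zeta^2$, and the whole expression is $O(1+\bar q)$. In (D.5), its first term cancels the first-order part of $\omega$. This leaves

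$$\mathbb E_tX^+_{ij}=(1-\eta a)X_{ij}+\mathbf 1_{i=j}\,\eta\sigma_iq+\eta D,\qquad|D|\lesssim\zeta\bar q+S\zeta^2+\eta\rho S(1+\bar q)^2.$$

The stated bound on $D$ follows from $\eta\rho\le\zeta^2$.

*Noise.* The bias update reads $\eta q=-\delta(b^+-b)-\eta\tilde\Delta$. So (D.4) holds with

$$\xi=R^+_{ij}-\mathbb E_tR^+_{ij}-\mathbf 1_{i=j}\,\eta\sigma_i\tilde\Delta.$$

By (D.6), the terms $G_{ij}$ and $G_{ji}$ contribute at most the claimed bound. Since $\eta\rho S(1+\bar q)\lesssim S\zeta^2\le1$, the terms $Q$ and $\tilde\Delta$ contribute $O(p^4\eta(1+\bar q))$. This is also within the bound, because $\rho\ge H$. □

### D.3 Proof of Proposition 2

For fixed $i,j$, define the deterministic weights $\pi_{s,t}=\prod_{k=s+1}^{t-1}(1-\eta a_k)$. Since $0\le a_k\lesssim1$, they lie in $[0,1]$ and are nondecreasing in $s$. Moreover,

$$\sum_{s=0}^{t-1}\eta a_s\pi_{s,t}=\sum_{s=0}^{t-1}(\pi_{s,t}-\pi_{s-1,t})\le1.\tag{D.7}$$

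**The good event.** Let $\chi_s$ be the indicator that step $s$ is good, and set $\xi_{s+1}=0$ when it is not. We apply the scalar tail bound of Lemma 4 to three families of sums. In each case the final comparison is (D.1).

1. Each $X_{0,ij}$ is an average of $r_s$ independent copies of $z_iz_j-\mathbf 1_{i=j}$. Taking $v_s\asymp1/r_s$ and using $r_s\ge\log^9d$ gives
$$|X_{0,ij}|\lesssim\sqrt{\log d/r_s}\ll\zeta.$$

2. By (D.3), the noise in the bias admits $v_s\asymp\gamma(1-\gamma)^{t-1-s}$. This gives
$$\Big|\gamma\sum_{s<t}(1-\gamma)^{t-1-s}\chi_s\tilde\Delta_{s+1}\Big|\lesssim\sqrt{\gamma\log d}+\gamma\log^5d\ll S\zeta.$$

3. For the sum of $\pi_{s,t}\xi_{s+1}$, Lemma 3, (D.2) and (D.7) give
$$\sum_sv_s^2\lesssim\eta\rho\sum_{s<t}\eta\,\pi_{s,t}\Big(a_s+\frac1H+\bar q_s^2\Big)\lesssim\eta\rho,\qquad\max_sv_s\lesssim\eta\sqrt\rho\,\log d.$$
Since $\eta\ll\log^{-14}d$, we obtain
$$\Big|\sum_{s<t}\pi_{s,t}\xi_{s+1}\Big|\lesssim\sqrt{\eta\rho\log d}\ll\zeta.$$

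There are polynomially many triples $(i,j,t)$, because $N\le d^4$. By a union bound, with probability at least $1-d^{-K}$ all these estimates hold, and also $|b_0|\le\frac12\log d$. We work on this event.

Let $0\le t\le N$ and suppose that all steps $s<t$ are good. We show that step $t$ is good.

**Bounding the bias.** Put $u_s=b_s-\operatorname{tr}L_s$, so that $q_s=u_s-\operatorname{tr}(M_s-L_s)$ and $|u_0|\le\log d$. By (SGD),

$$u_{s+1}=(1-\gamma)u_s+\gamma\operatorname{tr}(M_s-L_s)-\operatorname{tr}(L_{s+1}-L_s)-\gamma\tilde\Delta_{s+1}.$$

For $s<t$, the second term is at most $\gamma S\zeta$ in absolute value, by (A.1). By (3.1), the third is $O(\eta S)=O(\gamma\delta S)=o(\gamma\zeta)$. Unrolling the recursion and using estimate 2, we get for all $s\le t$

$$|u_s|\le(1-\gamma)^s\log d+2S\zeta,\qquad\text{and hence}\qquad|b_s|\lesssim S+\log d.\tag{D.8}$$

**Bounding the entries.** The weights are monotone and lie in $[0,1]$, so summation by parts gives

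$$\Big|\sum_{s<t}\pi_{s,t}(b_{s+1}-b_s)\Big|\le2\max_{s\le t}|b_s|.$$

Unrolling (D.4), we conclude that

$$|X_{t,ij}|\le|X_{0,ij}|+2\sigma_i\delta\max_{s\le t}|b_s|+\eta\sum_{s<t}|D_s|+\Big|\sum_{s<t}\pi_{s,t}\xi_{s+1}\Big|.$$

The first and last terms are $o(\zeta)$ by estimates 1 and 3. The second is $o(\zeta)$ by (D.8) and (D.1). By Lemma 3 and (D.2), the third is $o(\zeta)+O(HS\zeta^2)=o(\zeta)$.

These bounds are uniform in $i,j,t$, so $\|X_t\|_{\max}\le\zeta$. Then (A.1) and (D.8) give $|q_t|\le|u_t|+S\zeta\le\bar q_t$. Thus step $t$ is good, which completes the induction. □

## E Auxiliary Result

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be real martingale differences with $n\le d^4$. Suppose that $\mathbb E_{s-1}[|Y_s|^p]^{1/p}\le p^4v_s$ for all $p\ge2$, where the $v_s>0$ are deterministic. For each fixed $K>0$, with probability at least $1-d^{-K}$,*

$$\Big|\sum_sY_s\Big|\lesssim\Big(\log d\,\sum_sv_s^2\Big)^{1/2}+\log^5d\,\max_sv_s.$$

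*Proof.* Let $p=(K+5)\log d$, $V=\sum_sv_s^2$ and $B=ep^4\max_sv_s$. Markov's inequality gives $\mathbb P(Y_s>B)\le e^{-p}$.

The variable $Y_s'=\min\{Y_s,B\}$ has conditional mean at most $0$ and conditional second moment at most $2^8v_s^2$. Since $e^x\le1+x+x^2$ for $x\le1$, every $0<h\le1/B$ satisfies $\mathbb E_{s-1}e^{hY'_s}\le\exp(2^8h^2v_s^2)$. Iterating this bound and applying Markov's inequality,

$$\mathbb P\Big(\sum_sY_s'>2^8hV+\frac ph\Big)\le e^{-p}.$$

For $h=\min\{\sqrt{p/V},1/B\}$, the threshold is $O(\sqrt{pV}+pB)$. The same argument applies to $-Y_s$. The total failure probability is at most $2(n+1)e^{-p}\le d^{-K}$. □
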